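\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,enumerate,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{{\mathbb{R}}}
\def\M{{\mathcal{M}}}
\def\cH{{\mathcal{H}}}
\def\cB{{\mathcal{B}}}
\def\cJ{{\mathcal{J}}}
\def\tO{{\widetilde{O}}}
\def\eps{\varepsilon}
\def\tr{\mathop{\rm tr}}
\def\diag{\mathop{\rm diag}}
\def\nnz{\mathop{\rm nnz}}
\def\argmin{\mathop{\rm arg\,min}}

\title{\sf Nearly linear time approximation of unitarily invariant norms,\\ with applications to composite minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function plus a unitarily invariant norm of an affine map.
Splitting methods such as Pong's proximal-proximal gradient algorithm separate the norm from the map, but they pay for a
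singular value decomposition in every iteration. We show that this cost can be avoided at moderate accuracy, with no assumption
on rank, conditioning or sparsity pattern. For a matrix of size $m$ (nonzero entries plus rows plus columns), we compute the nuclear norm to relative
error $\eps$ in $\tO(m/\eps^2)$ operations, and one vector that approximates \emph{all} unitarily invariant norms
in $\tO(m/\eps^4)$ operations. We also obtain approximate subgradients in implicit form.
As a consequence, the composite nuclear norm problem over an $\ell_1$ ball, with data of size $m$, is solved with $\tO(1/\eps^2)$ gradient evaluations and $\tO(m/\eps^3)$ further operations.
The error here is additive and scales with $\eps$, the radius of the ball and the norms of the data.
For multilevel Hankel matrices with $N$ parameters, a fixed number of levels and bounded aspect ratio, the proximal subproblem of the
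nuclear norm is solved to relative error $\eps$ in objective value in $\tO(N/\eps^3)$ operations.
All algorithms are randomized, and operations are counted in exact arithmetic.
\end{abstract}

\section{Introduction}

This paper is concerned with the convex program
\begin{equation}\label{prob}
  v_{\rm opt} := \min_{z\in\R^n}\ F(z) := h(z) + P(\M z - b),
\end{equation}
in which $h$ is convex and smooth, $\M$ maps $\R^n$ linearly into $\R^{p\times q}$, and $P$ is a unitarily invariant norm.
The main example of $P$ is the nuclear norm. With $\M z$ a Hankel matrix, this gives the standard convex models for system identification and
realization \cite{FPST13,LV09}. With $\M z$ a multilevel Hankel matrix, it gives models for multidimensional spectral estimation \cite{CC14}.

The proximal mapping of $P(\M\cdot-b)$ has no closed form in general. Pong's proximal-proximal gradient (PPG) algorithm \cite{Pong13}
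avoids it and calls only the proximal mappings of multiples of $P$; so do the splitting methods in \cite{FPST13}.
These calls have a closed form, but each of them is a singular value decomposition of a $p\times q$ matrix, which is dense in general
even when $\M$ and $b$ are sparse. For a square Hankel matrix with $N$ parameters, one iteration takes of the order of $N^3$ operations by the usual methods.
Interior-point iterations \cite{LV09} are more expensive still. Faster methods are available under additional hypotheses,
such as a low-rank signal and a restricted isometry property \cite{WCXY26}, or a matrix completion problem of small treewidth \cite{GS22}.
When $P$ is the spectral norm, a few matrix-vector products give an approximate subgradient, and this underlies fast approximate methods for semidefinite
programming \cite{AK07,CDST19}. We ask whether the other unitarily invariant norms are equally cheap.

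The obstacle appears already in evaluating $P$. Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{MNSUW18} approximated the nuclear norm of a
$p\times p$ matrix $A$ to relative error $\eps$ in $\tO(p^{2.18}/\eps^3)$ operations, and in $\tO((\nnz(A)p^{1/3}+p^2)/\eps^3)$ operations
if the rows are uniformly sparse. For fixed $\eps$, the first bound was lowered to $\tO(p^{2.11})$ in \cite{DMY25}, and then
to $\tO(p^2)$ by Derezi\'nski and Sidford \cite{DS25}. This is nearly linear for dense matrices. To our knowledge, no nearly linear bound
was known for general sparse matrices.

We prove such a bound for every unitarily invariant norm and carry it over to \eqref{prob}. Below, $m$ is the size of the sparse input.
The algorithms are randomized and work in exact arithmetic.
\begin{enumerate}[(i)]
\item The nuclear norm of any matrix can be computed to relative error $\eps$ in $\tO(m/\eps^2)$ operations. An approximate subgradient can be
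built, and applied to a vector, in $\tO(m/\eps)$ operations (Theorem~\ref{thm_kyfan}).
\item In $\tO(m/\eps^4)$ operations one can compute a vector that replaces the singular values in all unitarily invariant norms at once,
up to relative error $\eps$ (Theorem~\ref{thm_all}).
\item For the nuclear norm and any $\M$, problem \eqref{prob} over an $\ell_1$ ball can be solved to the additive error in \eqref{optbound}
with $\tO(1/\eps^2)$ gradients of $h$ and $\tO(m/\eps^3)$ further operations. For other $P$ the count is $\tO(m/\eps^6)$, given subgradients
of its gauge function (Theorem~\ref{thm_opt}).
\item For multilevel Hankel matrices with a fixed number of levels and bounded aspect ratio, the proximal subproblem and the realization problem
can be solved to \emph{relative} error $\eps$ in objective value in $\tO(N/\eps^3)$ operations, for every regularization parameter (Theorem~\ref{thm_hankel}).
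\end{enumerate}
A polylogarithmic dependence on $1/\eps$ in (i) would give a nearly linear time algorithm for triangle detection; see Remark~\ref{rem_triangle}.

After fixing notation, we explain the main idea in Section~\ref{sec2}. Section~\ref{sec3} develops a linear system solver, which Section~\ref{sec4}
turns into values and subgradients. Section~\ref{sec5} treats \eqref{prob}, Section~\ref{sec6} treats Hankel matrices, and Section~\ref{sec7} lists what remains open.

\subsection{Notations}

For a matrix $A\in\R^{p\times q}$, $\nnz(A)$ is the number of nonzero entries, and the \emph{size} of $A$ is $p+q+\nnz(A)$.
Transposing if necessary, we take $p\le q$. The singular values are $\sigma(A)=(\sigma_1\ge\dots\ge\sigma_p)$.
The Ky Fan norms are $\|A\|_{(k)}=\sigma_1+\dots+\sigma_k$, so that $\|A\|=\|A\|_{(1)}$ is the spectral norm and
$\|A\|_*=\|A\|_{(p)}$ is the nuclear norm. We write $\langle X,Y\rangle=\tr(X^TY)$ and $\|z\|_W^2=z^TWz$.
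Every unitarily invariant norm has the form $P(X)=\phi(\sigma(X))$ for a symmetric gauge function $\phi$ \cite[Chapter~IV]{Bhatia97}.
By von Neumann's trace inequality,
\begin{equation}\label{dualkyfan}
\|Y\|\le c\ \mbox{ and }\ \|Y\|_*\le ck\quad\Longrightarrow\quad \langle X,Y\rangle\le c\|X\|_{(k)}\ \ \forall X.
\end{equation}
We call $Y$ a \emph{relative $\eps$-subgradient} of $P$ at $A$ if
\[
\langle X,Y\rangle\le P(X)\ \ \forall X\qquad\mbox{and}\qquad \langle A,Y\rangle\ge(1-\eps)P(A).
\]

An \emph{implicit matrix} is a procedure that multiplies a fixed matrix, or its transpose, by a given vector.
Arithmetic operations, comparisons, elementary functions and draws of uniform or Gaussian numbers have unit cost.
Throughout, $\eps,\delta\in(0,\frac12)$, and $\delta$ is a failure probability that covers both conclusions and costs.
The symbol $\tO$ hides fixed powers of the logarithms of the problem size, $1/\eps$ and $1/\delta$.
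We call randomized subroutines only polynomially often, so union bounds over these calls are absorbed in $\tO$.

\section{Motivations}\label{sec2}

If $A$ has full row rank, then $(AA^T)^{-1/2}A$ is a subgradient of the nuclear norm at $A$. The customary smoothing replaces $AA^T$ by $AA^T+s^2I$.
This can change the norm by $ps$, so one needs $s\approx\eps\|A\|_*/p$. A polynomial method may then need degree about $p/\eps$.

We use $AA^T+D^2$ with a diagonal matrix $D$ instead. The nuclear norm changes by at most $\tr D$, and we are free to distribute this error among the rows.
We give each row a share proportional to its number of nonzero entries. The effect is that row sampling becomes cheap.
To make this precise, recall that the ridge leverage scores of a matrix $C$ with rows $c_a^T$ are
\[
\tau_a(t):=c_a^T(C^TC+t^2I)^{-1}c_a=\left[CC^T(CC^T+t^2I)^{-1}\right]_{aa},\qquad t>0.
\]
Sampling rows with roughly these probabilities approximates $C^TC+t^2I$; see \cite{CMM17}. If row $a$ has $m_a$ nonzero entries,
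then the sample has roughly $\sum_a m_a\tau_a(t)$ nonzero entries.

\begin{lemma}\label{lem_key}
Let $A\ne0$ have size $m$ and have $m_a$ nonzero entries in row $a$. Let $1\le k\le p$ and $\nu\ge\|A\|_{(k)}$, and set
\begin{equation}\label{defD}
D:=\eps\nu\,\diag\left(\frac{m_a}{m}+\frac1k\right).
\end{equation}
Then $\|D\|_{(k)}\le2\eps\nu$. Moreover, for every diagonal $E\succeq D$, the scores of $C=E^{-1}A$ satisfy
\[
\sum_a m_a\tau_a(t)\le\frac{2m}{\eps t}\qquad\forall t>0.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\sum_a m_a\le m$. For the second, split the singular value decomposition after $k$ terms. This gives $A=A_1+A_2$ with
$\|A_1\|_*\le\nu$ and $\|A_2\|\le\nu/k$. Put $Z=E^{-1}A_1$. Since $\|E^{-1}A_2\|\le1/\eps$, we have $CC^T\preceq2ZZ^T+2\eps^{-2}I$.
The function $\varphi(x)=x/(x+t^2)$ is operator monotone on $[0,\infty)$ and satisfies $\varphi(2x+2y)\le2\varphi(x)+2\varphi(y)$.
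Also, $\varphi(\eps^{-2})\le1/(2\eps t)$. Hence
\begin{equation}\label{split}
\varphi(CC^T)\preceq 2\varphi(ZZ^T)+\frac1{\eps t}I.
\end{equation}
Using $m_a\le\frac m{\eps\nu}E_{aa}$, $EZ=A_1$ and $\|Z^T(ZZ^T+t^2I)^{-1}\|\le\frac1{2t}$, we get
\[
\sum_a m_a[\varphi(ZZ^T)]_{aa}\le\frac m{\eps\nu}\tr\left(A_1Z^T(ZZ^T+t^2I)^{-1}\right)\le\frac m{\eps\nu}\cdot\frac{\|A_1\|_*}{2t}\le\frac m{2\eps t}.
\]
Now sum the diagonal entries of \eqref{split} with weights $m_a$.
\end{proof}

So doubling $t$ halves the bound on the size of a sample. Doubling $t$ also changes $C^TC+t^2I$ by a factor of at most $4$, and a Chebyshev polynomial of degree $2$
reduces a large condition number by almost that factor. Two recursive calls at half the cost give the same total cost on every level.
The next section shows that the small remaining losses add up over the levels instead of multiplying.

\section{A multilevel algorithm for regularized least squares}\label{sec3}

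Let $C$ be a matrix of size $m$, with $m_a$ nonzero entries in row $a$. We aim to invert $C^TC+I$ under the following assumption.
\begin{enumerate}[{\bf {A}1.}]
\item A number $\Gamma\ge m$ is known such that $\sum_a m_a\tau_a(t)\le\Gamma/t$ for all $t\ge1$.
\end{enumerate}
In this section $\tO$ also hides powers of $\log\Gamma$. Write $K_i:=C^TC+4^iI$. The matrices $B_i$ below are implicit.

\vspace{.1in}
\noindent\fbox{\parbox{6.2 in}{
\begin{description}
\item {\bf Multilevel algorithm for $K_0^{-1}$}
\item[Step 0.] Set $r=\lceil\log_2(2\Gamma)\rceil$, $\eta=\frac1{2r+1}$, $\theta=\frac{1+\eta}{1-\eta}=1+\frac1r$, $\kappa_r=2$ and $B_r=\frac12 4^{-r}I$.
\item[Step 1.] For $i=r-1,\dots,0$:
\begin{enumerate}[(a)]
\item Sample and rescale rows of $C$, as described in the proof below, to get $C_i$ with
\begin{equation}\label{sample}
K_i\preceq L_i:=(1-\eta)^{-1}(C_i^TC_i+4^iI)\preceq\theta K_i.
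\end{equation}
\item With $s=\theta+\frac1{4\kappa_{i+1}}$, set
\begin{equation}\label{cycle}
B_i=\frac4{s^2}\left(sB_{i+1}-B_{i+1}L_iB_{i+1}\right),\qquad\kappa_i=\theta^2(\kappa_{i+1}+1).
\end{equation}
\end{enumerate}
\item[Step 2.] Given $\zeta\in(0,\frac12)$, output $B=\sum_{j=0}^{l-1}(I-B_0K_0)^jB_0$, where $l=\lceil\kappa_0\log(1/\zeta)\rceil$.
\end{description}
}}
\vspace{.1in}

\begin{theorem}\label{thm_solver}
Suppose that {\bf A1} holds. With probability at least $1-\delta$, Step 1 takes $\tO(\Gamma)$ operations, the matrix $B$ is symmetric with
\[
(1-\zeta)K_0^{-1}\preceq B\preceq K_0^{-1},
\]
and a product with $B$ takes $\tO(\Gamma\log(1/\zeta))$ operations.
\end{theorem}
\begin{proof}
The recursion for $\kappa_i$ gives $\kappa_i\le\theta^{2(r-i)}(2+r-i)\le e^2(r+2)$. We show by downward induction that
\begin{equation}\label{invariant}
\kappa_i^{-1}K_i^{-1}\preceq B_i\preceq K_i^{-1},
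\end{equation}
and that for $i<r$ the sample satisfies \eqref{sample} and $\nnz(C_i)=\tO(\Gamma/2^i)$.

If $\|C\|\ge1$, then $\sum_a m_a\tau_a(\|C\|)\ge\sum_a\tau_a(\|C\|)\ge\frac12$. So {\bf A1} gives $\|C\|\le2\Gamma\le2^r$ in all cases.
Hence $4^rI\preceq K_r\preceq2\cdot4^rI$, which is \eqref{invariant} for $i=r$.
Now assume \eqref{invariant} for $i+1$. Since $K_i\preceq K_{i+1}\preceq4K_i$,
\begin{equation}\label{crude}
\alpha K_i^{-1}\preceq B_{i+1}\preceq K_i^{-1},\qquad\alpha:=\frac1{4\kappa_{i+1}}.
\end{equation}

\emph{Sampling.} By \eqref{crude}, the number
\[
c_a^TB_{i+1}K_iB_{i+1}c_a=\left\|\begin{pmatrix}C\\2^iI\end{pmatrix}B_{i+1}c_a\right\|^2
\]
lies between $\alpha^2\tau_a(2^i)$ and $\tau_a(2^i)$. As in \cite{SS11}, multiplying on the left by a Gaussian matrix with $O(\log(mr/\delta))$ rows
estimates all these squared norms within a factor of $2$. This takes $\tO(1)$ products with $C^T$, $B_{i+1}$ and $C$.
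After scaling, we have numbers $\tilde\tau_a$ with $\tau_a(2^i)\le\tilde\tau_a\le O(r^2)\tau_a(2^i)$.

Keep row $a$ independently with probability $\pi_a=\min\{1,c\,\eta^{-2}\tilde\tau_a\log(mr/\delta)\}$, where $c$ is a large constant, and divide it by $\sqrt{\pi_a}$.
Then $K_i^{-1/2}(C_i^TC_i-C^TC)K_i^{-1/2}$ is a sum of independent centered symmetric matrices.
Their norms, and the norm of their total variance, are at most $\eta^2/(c\log(mr/\delta))$.
By the matrix Bernstein inequality \cite{Tropp12}, the sum has norm at most $\eta$ except with probability $(\delta/(mr))^{\Omega(c)}$. This is \eqref{sample}.
By {\bf A1}, the expected value of $\nnz(C_i)$ is $\tO(\Gamma/2^i)$. We draw $O(\log(r/\delta))$ independent samples and keep the sparsest one.
By Markov's inequality, it has at most twice the expected number of nonzero entries, except with probability $\delta/(4r)$.

\emph{Accuracy.} By \eqref{sample} and \eqref{crude}, the eigenvalues of $L_i^{1/2}B_{i+1}L_i^{1/2}$ lie in $[\alpha,\theta]$.
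The matrix $L_i^{1/2}B_iL_i^{1/2}$ is obtained from it by applying the polynomial $4x(s-x)/s^2$, where $s=\alpha+\theta$.
This polynomial maps $[\alpha,\theta]$ into $[4\alpha\theta/s^2,1]$. Hence $B_i\preceq L_i^{-1}\preceq K_i^{-1}$ and
$B_i\succeq(4\alpha/s^2)K_i^{-1}$. Finally,
\[
\frac{s^2}{4\alpha}=\frac{\theta^2}{4\alpha}+\frac\theta2+\frac\alpha4\le\theta^2(\kappa_{i+1}+1)=\kappa_i,
\]
which proves \eqref{invariant} for $i$.

\emph{Cost.} Let $J_i$ be the set of columns in which one of $C_i,\dots,C_{r-1}$ has a nonzero entry, with $J_r=\emptyset$.
Then $J_{i+1}\subseteq J_i$ and $|J_i|=\tO(\Gamma/2^i)$. By \eqref{cycle}, $B_i$ is block diagonal with respect to $J_i$ and its complement.
On the complement it is a multiple of the identity, and we store the multiple.
Let $T_i$ be the cost of applying the block of $B_i$ indexed by $J_i$. This takes two applications of the block of $B_{i+1}$ indexed by $J_{i+1}$,
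and $O(1+|J_i|+\nnz(C_i))$ other operations. Since $2^r\le4\Gamma$,
\[
T_r=O(1),\qquad T_i\le2T_{i+1}+\tO(\Gamma/2^i).
\]
Each of the $r$ levels thus contributes $\tO(\Gamma)$ to $2^iT_i$, and a full product with any $B_i$ costs $\tO(\Gamma)$.
Step 1 uses $\tO(1)$ such products and $\tO(m)$ other operations.

For Step 2, note that $K_0^{1/2}BK_0^{1/2}=I-(I-K_0^{1/2}B_0K_0^{1/2})^l$. By \eqref{invariant}, its eigenvalues lie in $[1-\zeta,1]$.
A product with $B$ takes $l=O(r\log(1/\zeta))$ products with $B_0$ and $K_0$.
\end{proof}

\paragraph{Relationship with earlier recursive preconditioners.}
The update \eqref{cycle} is the scaled Newton step of Pan and Schreiber \cite{PS91}, and the recursion has the form of the multilevel iteration of Axelsson and Vassilevski \cite{AV89}.
Recursion combined with sparsification is the basis of fast Laplacian solvers \cite{ST14}, and leverage scores are estimated along a chain of regularizations in \cite{KLMMS14}.
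The closest work is \cite{DMY25,DS25}, where multilevel preconditioners are built from sketches of lower dimension and the cost is governed by the dimensions.
Here the cost is governed by nonzero entries, and the bound on these only halves from one level to the next. A loss of a constant factor per level would
therefore give a polynomial overhead. This is why we let $\kappa_i$ grow with the level, and why we sample with accuracy of order $1/r$.

\section{Values and subgradients of unitarily invariant norms}\label{sec4}

We start with the Ky Fan norms. Locating singular values through a polynomial in a regularized inverse is an idea from \cite{FMMS16,MNSUW18}.
We also use the Hutch++ estimator \cite{MMMW21}. Given a positive semidefinite matrix of order at most $m$, it returns the trace to relative
error $\eps$, with probability at least $1-\delta$, using $\tO(1/\eps)$ products with the matrix and $\tO(m/\eps^2)$ other operations.

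\begin{theorem}\label{thm_kyfan}
Let $A\in\R^{p\times q}$ have size $m$, and let $1\le k\le p$. With probability at least $1-\delta$, one can compute a number $v$ with
\[
(1-\eps)\|A\|_{(k)}\le v\le\|A\|_{(k)}
\]
and an implicit relative $\eps$-subgradient $Y$ of $\|\cdot\|_{(k)}$ at $A$, at the following costs.
\begin{enumerate}[{\rm (i)}]
\item For the nuclear norm $(k=p)$, building $Y$ and each product with $Y$ or $Y^T$ take $\tO(m/\eps)$ operations, and computing $v$ takes $\tO(m/\eps^2)$.
\item For any $k$, building $Y$ and computing $v$ take $\tO(m/\eps^3)$ operations, and each product takes $\tO(m/\eps^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $A\ne0$. Suppose first that a number $\nu\ge\|A\|_{(k)}$ is known, and scale $A$ so that $\nu=1$.
Let $D$ be as in \eqref{defD} and put $G=AA^T+D^2$. The eigenvalues $\gamma_1\ge\dots\ge\gamma_p$ of $G^{1/2}$ lie in $[\eps/m,2]$ and satisfy $\gamma_i\ge\sigma_i$.
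Call a matrix \emph{available at cost $T$} if, for each fixed $c$, some implicit matrix within $(\eps/m)^c$ of it in spectral norm can be built and applied in $\tO(T)$ operations.
Hutch++ applies to an available positive semidefinite matrix, with a negligible additive error: symmetrize the approximation and add $(\eps/m)^cI$.

\emph{Resolvents and the inverse square root.} For $s\ge0$, let $E=(D^2+s^2I)^{1/2}$ and $C=E^{-1}A$. Then
\[
(G+s^2I)^{-1}=E^{-1}\left(I-C(C^TC+I)^{-1}C^T\right)E^{-1}.
\]
By Lemma~\ref{lem_key}, {\bf A1} holds with $\Gamma=2m/\eps$. Substituting the matrix $B$ of Theorem~\ref{thm_solver} for the inner inverse gives a symmetric approximation with
error at most $\zeta/(s^2+\eps^2/m^2)$. So each resolvent is available at cost $m/\eps$.

For $x>0$ and $0<\xi\le1$, Poisson summation gives
\[
\frac{2\xi}\pi\sum_{l\in\mathbb Z}\frac{e^{l\xi}\sqrt x}{x+e^{2l\xi}}=\frac\xi\pi\sum_{l\in\mathbb Z}{\rm sech}\left(l\xi-\tfrac12\log x\right)=1+O(e^{-\pi^2/\xi}).
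\]
Take $1/\xi=O(\log(m/\eps))$ and keep the terms with $|l\xi|=O(\log(m/\eps))$, with large enough constants.
This writes $G^{-1/2}$, to any inverse polynomial accuracy, as a combination of $\tO(1)$ resolvents. So $G^{-1/2}$ is available at cost $m/\eps$.

\emph{An approximate spectral projector.} We construct a function $\Pi$ of $G$ such that
\begin{equation}\label{projector}
0\preceq\Pi\preceq I,\qquad|\tr\Pi-k|=O(\eps k),\qquad\tr(\Pi G^{1/2})\ge(1-O(\eps))\sum_{i\le k}\gamma_i.
\end{equation}
If $k=p$, take $\Pi=I$. Otherwise, let $\chi_l$ be the Chebyshev polynomial of degree $l$, put $\eps'=\eps/8$, and define a polynomial $f$ by $f(-1)=0$, $f(2)=1$ and
\[
f'(x)\ \propto\ \chi_l\left(1+\tfrac14\left(\eps'^2-(x-\tfrac12-\eps')^2\right)\right)^2.
\]
On $[-1,2]$, the right side is at most $1$ outside $[\frac12,\frac12+2\eps']$, and at least $\frac14e^{\Omega(l\eps)}$ on the middle half of that interval.
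So for $l=\tO(1/\eps)$, the nondecreasing polynomial $f$ is negligibly close to $0$ on $[-1,\frac12]$ and to $1$ on $[\frac12+\frac\eps4,2]$.

For $s>0$, let $\Pi_s$ be the function of $G$ whose eigenvalue at $\gamma_i$ is $0$ if $\gamma_i\le s$, is $1$ if $\gamma_i\ge(1+\eps)s$, and is
$f(\gamma_i^2/(\gamma_i^2+s^2))$ otherwise. Since $\frac{(1+\eps)^2}{1+(1+\eps)^2}\ge\frac12+\frac\eps4$, it is negligibly close to $f(I-s^2(G+s^2I)^{-1})$.
By Markov's inequality for polynomials, $f$ is $O(l^2)$-Lipschitz on $[-1,2]$. It has the same Lipschitz constant in Frobenius norm on symmetric matrices with spectrum there.
Hence $\Pi_s$ is available at cost $m/\eps^2$.

Consider the thresholds $s_j=(1+\eps)^j\eps/(2m)$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge2$. Then $\Pi_{s_0}=I$ and $\Pi_{s_J}=0$.
Put $b_0=p$ and $b_J=0$. For any other $j$, Hutch++ gives $b_j$ with $|b_j-\tr\Pi_{s_j}|\le\eps(1+\tr\Pi_{s_j})$ in $\tO(m/\eps^3)$ operations.
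Bisection finds $j$ with $b_j\ge k>b_{j+1}$ after $O(\log J)$ such estimates; it does not need the $b_j$ to be monotone.
Write $k=\lambda b_j+(1-\lambda)b_{j+1}$ and set $\Pi=\lambda\Pi_{s_j}+(1-\lambda)\Pi_{s_{j+1}}$.
The first two properties in \eqref{projector} follow at once.
For the third, put $s=s_j$ and $s'=(1+\eps)^2s$. The eigenvalue of $\Pi$ at $\gamma_i$ is $0$ if $\gamma_i\le s$ and $1$ if $\gamma_i\ge s'$. Therefore
\[
\tr(\Pi G^{1/2})\ge s\tr\Pi+\sum_i(\gamma_i-s')_+,\qquad\mbox{while}\qquad\sum_{i\le k}\gamma_i\le ks'+\sum_i(\gamma_i-s')_+ .
\]
Since $s\tr\Pi\ge(1-O(\eps))ks'$, this proves \eqref{projector}.

\emph{The subgradient and the value.} Let $Y_0=\Pi G^{-1/2}A$. Both $G^{-1/2}A$ and $G^{-1/2}D$ have spectral norm at most $1$.
So $Y_0$ and $\Pi G^{-1/2}D$ satisfy the hypothesis of \eqref{dualkyfan} with $c=1+O(\eps)$. By \eqref{projector} and $\|D\|_{(k)}\le2\eps$,
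\[
(1+O(\eps))\|A\|_{(k)}\ge\langle A,Y_0\rangle=\tr(\Pi G^{1/2})-\langle D,\Pi G^{-1/2}D\rangle\ge\|A\|_{(k)}-O(\eps).
\]
The matrix $Y_0$ is available at cost $m/\eps$ if $k=p$, and at cost $m/\eps^2$ otherwise. Dividing its approximation by $1+O(\eps)$
gives an implicit $Y$ with $\langle X,Y\rangle\le\|X\|_{(k)}$ for all $X$ and $\langle A,Y\rangle\ge\|A\|_{(k)}-O(\eps)$.
The matrix $A^TY_0=A^T\Pi G^{-1/2}A$ is positive semidefinite, so Hutch++ estimates its trace $\langle A,Y_0\rangle$ with $\tO(1/\eps)$ products.
Undoing the scaling, we have proved the theorem with additive errors $O(\eps\nu)$ in place of the relative errors.

\emph{Finding $\nu$.} Start from $\nu=m\max_{a,b}|A_{ab}|$, which lies between $\|A\|_{(k)}$ and $m\|A\|_{(k)}$.
With a small constant accuracy, compute $v$ such that $|v-\|A\|_{(k)}|\le\nu/8$. If $v\le3\nu/8$, then $\nu/2$ is still an upper bound, so halve $\nu$ and repeat.
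Otherwise $\nu\le4\|A\|_{(k)}$, and we stop. This takes $O(\log m)$ rounds of $\tO(m)$ operations.
With this $\nu$, run the construction with a small constant multiple of $\eps$, and subtract the error bound from the resulting estimate.
\end{proof}

The Ky Fan norms control all the others.

\begin{theorem}\label{thm_all}
Let $A\in\R^{p\times q}$ have size $m$. With probability at least $1-\delta$, one can compute in $\tO(m/\eps^4)$ operations a vector $\tilde\sigma\in\R^p$ such that
\[
(1-\eps)\,\phi(\sigma(A))\le\phi(\tilde\sigma)\le\phi(\sigma(A))\qquad\mbox{for every symmetric gauge function }\phi.
\]
Given in addition one element of $\partial\phi(\tilde\sigma)$, one obtains within the same bound an implicit relative $\eps$-subgradient of $P=\phi\circ\sigma$ at $A$, with products
costing $\tO(m/\eps^3)$.
\end{theorem}
\begin{proof}
Choose a set $S\subseteq\{1,\dots,p\}$ of $\tO(1/\eps)$ indices such that every $k\le p$ has some $k'\in S$ with $k/(1+\eps)\le k'\le k$.
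Apply Theorem~\ref{thm_kyfan} to each $k\in S$, obtaining $v_k$ and $Y_k$. Since $\|A\|_{(k')}\ge(k'/k)\|A\|_{(k)}$,
both $v_{k'}$ and $\langle A,Y_{k'}\rangle$ are at least $(1-2\eps)\|A\|_{(k)}$.

Let $V$ be the least nondecreasing concave function on $[0,p]$ with $V(0)=0$ and $V(k)\ge v_k$ for $k\in S$.
The linear interpolant of $k\mapsto\|A\|_{(k)}$ is one such function. Hence
\[
(1-2\eps)\|A\|_{(k)}\le V(k)\le\|A\|_{(k)},\qquad k=1,\dots,p.
\]
The numbers $\tilde\sigma_k=V(k)-V(k-1)$ are nonnegative and nonincreasing. Symmetric gauge functions are monotone with respect to the partial sums of such vectors
(Ky Fan's dominance theorem \cite[Chapter~IV]{Bhatia97}). So $(1-2\eps)P(A)\le\phi(\tilde\sigma)\le P(A)$.

Let $w\in\partial\phi(\tilde\sigma)$, so that $\langle w,\cdot\rangle\le\phi$ and $\langle w,\tilde\sigma\rangle=\phi(\tilde\sigma)$.
Both properties persist when $w$ is replaced by its absolute values in nonincreasing order. Do so, set $w_{p+1}=0$, and define
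$Y=\sum_k(w_k-w_{k+1})Y_{k'}$. This is a combination of $|S|$ implicit matrices. For all $X$,
\[
\langle X,Y\rangle\le\sum_k(w_k-w_{k+1})\|X\|_{(k)}=\langle w,\sigma(X)\rangle\le P(X),
\]
while $\langle A,Y\rangle\ge(1-2\eps)\sum_k(w_k-w_{k+1})V(k)=(1-2\eps)\phi(\tilde\sigma)\ge(1-4\eps)P(A)$.
It remains to replace $\eps$ by $\eps/4$.
\end{proof}

\begin{remark}\label{rem_triangle}
The following reduction, of the kind given in \cite{MNSUW18}, explains the polynomial dependence on $1/\eps$.
Take a graph on $p$ vertices, with adjacency matrix $S$, degrees $d_a$ and unsigned incidence matrix $Z$. For small $t>0$, the sparse matrix
$A=(\diag(\sqrt{1-td_a})\ \ \sqrt tZ)$ satisfies $AA^T=I+tS$. Thus
\[
\|A\|_*=p-\frac{t^2}8\tr S^2+\frac{t^3}{16}\tr S^3+O(t^4p^4).
\]
With $t$ a small multiple of $p^{-4}$, inverse polynomial accuracy determines $\tr S^3$. So a cost of $\tO(m)$ with no power of $1/\eps$
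would count triangles in nearly linear time.
\end{remark}

\section{A randomized proximal gradient algorithm}\label{sec5}

We return to \eqref{prob}. Let $M_i:=\M e_i$ and $m:=n+p+q+\nnz(b)+\sum_i\nnz(M_i)$. Our assumption is as follows.
\begin{enumerate}[{\bf {A}1.}]\setcounter{enumi}{1}
\item The function $h$ is convex and differentiable. A positive number $\Lambda\ge\max_iP(M_i)$ is known, and so is a diagonal matrix $W\succeq0$ with
\[
h(x)\le h(z)+\langle\nabla h(z),x-z\rangle+\tfrac12\|x-z\|_W^2\qquad\forall x,z.
\]
\end{enumerate}
If $\nabla h$ is $L$-Lipschitz, then $W=LI$ is admissible.

Fix $z^0$ and $R>0$, and let $\cB=\{z:\|z-z^0\|_1\le R\}$. For $s\in\R$, let $\varrho(s)$ be the largest number $2^iR/n$, $i=0,1,\dots$, not exceeding
$\max\{\min\{|s|,R\},R/n\}$. Define a piecewise quadratic function $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''=1/\varrho$.
Let $\Omega(x,z)$ be the Bregman distance generated by $\sum_i\omega(z_i-z_i^0)$.
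On $\cB$ we have $\sum_i\varrho(z_i-z_i^0)\le2R$, and on $[-R,R]$ we have $|\omega'|\le2+\log_2n$. The first fact with the Cauchy--Schwarz inequality, and the second directly, give
\begin{equation}\label{bregman}
\Omega(x,z)\ge\frac{\|x-z\|_1^2}{4R},\qquad\Omega(x,z^0)\le R(2+\log_2n)\qquad\forall x,z\in\cB.
\end{equation}

\vspace{.1in}
\noindent\fbox{\parbox{6.2 in}{
\begin{description}
\item {\bf Randomized proximal gradient algorithm for \eqref{prob}}
\item[Step 0.] Choose the number of iterations $T$ and set $\beta=\Lambda\sqrt T$.
\item[Step 1.] For $t=0,\dots,T-1$, build an implicit relative $(\eps/2)$-subgradient $Y^t$ of $P$ at $\M z^t-b$. Draw a fresh standard Gaussian vector $g^t\in\R^q$, and set
\[
\left\{\begin{aligned}
&u^t=\M^*\left((Y^tg^t)(g^t)^T\right),\\
&z^{t+1}=\argmin_{z\in\cB}\left\{\langle\nabla h(z^t)+u^t,z\rangle+\tfrac12\|z-z^t\|_W^2+\beta\,\Omega(z,z^t)\right\}.
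\end{aligned}\right.
\]
\item[Step 2.] Output $\bar z=\frac1T\sum_{t=1}^Tz^t$.
\end{description}
}}
\vspace{.1in}

\begin{theorem}\label{thm_opt}
Suppose that {\bf A2} holds, and fix any $z^*\in\cB$. For a suitable $T=\tO(1/\eps^2)$, with probability at least $1-\delta$,
\begin{equation}\label{optbound}
F(\bar z)\le F(z^*)+\eps\left(P(\M z^0-b)+\Lambda R\right)+\eps^2\|z^*-z^0\|_W^2.
\end{equation}
The algorithm evaluates $\nabla h$ exactly $T$ times. If $P$ is a multiple of the nuclear norm, it uses $\tO(m/\eps^3)$ further operations.
For general $P=\phi\circ\sigma$, it uses $\tO(m/\eps^6)$ further operations and $T$ subgradients of $\phi$.
\end{theorem}
\begin{proof}
Write $\psi(z)=P(\M z-b)$ and $\Theta=\psi(z^0)+\Lambda R$. The function $\psi$ is $\Lambda$-Lipschitz in the $\ell_1$ norm, so $\psi\le\Theta$ on $\cB$.
With probability at least $1-\delta/2$, every $Y^t$ is built correctly. In the probabilistic estimates below, terms with an incorrect $Y^t$ are replaced by zero.

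Conditionally on the past and on $Y^t$, the mean of $u^t$ is $\bar u^t=\M^*Y^t$, and
\begin{equation}\label{subgrad}
\psi(z^*)\ge\langle\M z^*-b,Y^t\rangle\ge\psi(z^t)+\langle\bar u^t,z^*-z^t\rangle-\eps\Theta/2.
\end{equation}
Next, $u_i^t=(g^t)^TM_i^TY^tg^t$. Maximizing over orthogonal matrices $Q$, we see that
\[
\|M_i^TY^t\|_*=\max_Q\langle M_iQ,Y^t\rangle\le P(M_i)\le\Lambda.
\]
So $u_i^t$ is a combination of squared standard Gaussians whose coefficients have absolute sum at most $\Lambda$. Jensen's inequality gives
${\mathbb E}\exp(|u_i^t|/(4\Lambda))\le\sqrt2$, and then ${\mathbb E}\exp(|\langle u^t,z^t-z^*\rangle|/(8\Lambda R))\le\sqrt2$, both conditionally.
Put $\ell=\log(4nT/\delta)$. A union bound and Bernstein's inequality for sub-exponential martingale differences \cite[Theorem~2.19]{Wain19} show that,
with probability at least $1-\delta/2$,
\begin{equation}\label{noise}
\max_t\|u^t\|_\infty=O(\Lambda\ell),\qquad\sum_{t<T}\langle\bar u^t-u^t,z^t-z^*\rangle\le O(\Lambda R\ell\sqrt T).
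\end{equation}

Let $V(x,z)=\frac12\|x-z\|_W^2+\beta\Omega(x,z)$ and $\Delta=z^{t+1}-z^t$. The optimality of $z^{t+1}$, assumption {\bf A2} and \eqref{subgrad} give, respectively,
\begin{align*}
\langle\nabla h(z^t)+u^t,z^{t+1}-z^*\rangle&\le V(z^*,z^t)-V(z^*,z^{t+1})-V(z^{t+1},z^t),\\
h(z^{t+1})-h(z^*)&\le\langle\nabla h(z^t),z^{t+1}-z^*\rangle+\tfrac12\|\Delta\|_W^2,\\
\psi(z^{t+1})-\psi(z^*)&\le\langle u^t,z^{t+1}-z^*\rangle+(\Lambda+\|u^t\|_\infty)\|\Delta\|_1+\langle\bar u^t-u^t,z^t-z^*\rangle+\eps\Theta/2.
\end{align*}
Add these inequalities, use \eqref{bregman}, and maximize over $\|\Delta\|_1$. The result is
\[
F(z^{t+1})-F(z^*)\le V(z^*,z^t)-V(z^*,z^{t+1})+\frac R\beta(\Lambda+\|u^t\|_\infty)^2+\langle\bar u^t-u^t,z^t-z^*\rangle+\frac{\eps\Theta}2.
\]
Averaging over $t$, and using convexity, \eqref{bregman} and \eqref{noise}, we obtain
\[
F(\bar z)-F(z^*)\le\frac{\|z^*-z^0\|_W^2}{2T}+O\left(\frac{\Lambda R\ell^2}{\sqrt T}\right)+\frac{\eps\Theta}2.
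\]
This implies \eqref{optbound} for some $T=\tO(1/\eps^2)$.

As for the cost, forming $\M z^t-b$ takes $O(m)$ operations, and so does forming $u^t$ from $Y^tg^t$ and $g^t$.
The objective of the subproblem is separable and strictly convex, with $O(\log n)$ quadratic pieces per coordinate. Its minimizer is therefore
piecewise linear in the multiplier of the $\ell_1$ constraint, with $O(n\log n)$ breakpoints. Sorting them solves the subproblem exactly in $\tO(n)$ operations.
The cost of $Y^tg^t$ is given by Theorem~\ref{thm_kyfan}(i) or Theorem~\ref{thm_all}.
\end{proof}

The error becomes relative when $\|\M\cdot\|_*$ is comparable to the $\ell_1$ norm.

\begin{corollary}\label{cor_rel}
Let $F(z)=\frac12\|z-\hat z\|_W^2+\lambda\|\M z\|_*$, with $W\succeq0$ diagonal and $\lambda>0$. Suppose that for a known $\chi\ge1$,
\begin{equation}\label{equiv}
\|\M z\|_*\le\|z\|_1\le\chi\|\M z\|_*\qquad\forall z.
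\end{equation}
Then, with $z^0$ and $R$ computed in $O(n)$ operations, the algorithm run with accuracy $\eps'=\eps/(11\chi^2)$ gives $F(\bar z)\le(1+\eps)v_{\rm opt}$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Let $z^0$ minimize $\frac12\|z-\hat z\|_W^2+\lambda\|z\|_1$, which is done by soft thresholding, and let $v$ be the minimum.
By \eqref{equiv}, $v_{\rm opt}\le F(z^0)\le v\le\chi v_{\rm opt}$. If $v=0$, return $z^0$. Otherwise take $\Lambda=\lambda$ and $R=2\chi v/\lambda$.
A minimizer $z^*$ of $F$ satisfies $\|z^*\|_1\le\chi v/\lambda$, and $\|z^0\|_1\le v/\lambda$, so $z^*\in\cB$. Also, $\|z^*-z^0\|_W^2\le8v$.
The error in \eqref{optbound} is thus at most $\eps'(v+2\chi v)+8\eps'^2v\le11\eps'\chi^2v_{\rm opt}$.
\end{proof}

\begin{example}
Let $\M$ place the entries of $z$ on any pattern with at most $\Delta$ positions in each row and column. By K\"onig's theorem, the pattern is a union of
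$\Delta$ matchings. The absolute values of the entries on a matching sum to at most the nuclear norm, so \eqref{equiv} holds with $\chi=\Delta$.
For bounded $\Delta$, the proximal subproblem of $\lambda\|\M\cdot\|_*$ is therefore solved to relative error $\eps$ in $\tO(m/\eps^3)$ operations.
This includes expander patterns, whose treewidth is proportional to $m$.
\end{example}

\paragraph{Relationship with the PPG algorithm and with mirror descent.}
The PPG algorithm \cite{Pong13} moves $z^t$ along $-(\nabla h(z^t)+\M^*y^{t+1})$, where $y^{t+1}$ is an explicit matrix in the unit ball of the dual norm.
Our direction has the same form, but the dual matrix is implicit and is probed by a single vector.
The outer iteration is standard stochastic composite mirror descent \cite{Lan12,NJLS09}, and rank-one probes were used for eigenvalue problems in \cite{CDST19}.
The new ingredient is the construction of $Y^t$.

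\section{The multilevel system realization problem}\label{sec6}

Fix the number of levels $d$; in this section, constants and powers of logarithms may depend on $d$. Given positive integers $j_i,k_i$ for $1\le i\le d$, let $z$ be an array indexed by the box
$\prod_i\{0,\dots,j_i+k_i-2\}$, and let $N$ be its number of entries. The multilevel Hankel matrix and its aspect ratio are
\[
\cH(z)=(z_{\alpha+\beta})_{0\le\alpha_i<j_i,\ 0\le\beta_i<k_i},\qquad\rho=\prod_i\max\left\{\frac{j_i}{k_i},\frac{k_i}{j_i}\right\}.
\]
For a sub-box $\cJ$ of indices, data $\hat z$ and $\lambda>0$, consider
\begin{equation}\label{sysreal}
\min_z\ \frac12\sum_{t\in\cJ}(z_t-\hat z_t)^2+\lambda\|\cH(z)\|_*.
\end{equation}
If $\cJ$ is the whole box, this is the proximal subproblem of $\lambda\|\cH(\cdot)\|_*$. If $d=1$ and $\cJ=\{0,\dots,k_1-1\}$, it is the
scalar case of the realization problem in \cite[Section~5.1]{Pong13}.

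\begin{theorem}\label{thm_hankel}
Each of the following can be done in $\tO(\rho^3N/\eps^3)$ operations, with probability at least $1-\delta$.
\begin{enumerate}[{\rm (i)}]
\item Find a point whose objective value in \eqref{sysreal} is at most $1+\eps$ times the optimal value.
\item Let $F=h+\lambda\|\cH(\cdot)\|_*$ have a minimizer $z^*$, where $h$ is convex with $L$-Lipschitz gradient. Given $L$ and $\nu\ge\|\cH(z^*)\|_*$, find $\bar z$ with
$F(\bar z)\le F(z^*)+\eps\lambda\nu+\eps^2L\|z^*\|^2$, using in addition $\tO(\rho/\eps^2)$ evaluations of $\nabla h$.
\end{enumerate}
\end{theorem}

Part (ii) covers arbitrary weights and arbitrary patterns of missing data. The proof needs two lemmas.
The first is a crude finite form of Peller's description of trace class Hankel operators \cite{Peller03}.
The second is a compression in the spirit of \cite{BCR91}. We write $\hat f(\vartheta)=\sum_tf(t)e^{{\rm i}\vartheta t}$, and $\lfloor\vartheta\rceil$ for the distance from $\vartheta$ to $2\pi\mathbb Z$.
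The orthonormal cosine basis of an interval $\{t_0,\dots,t_0+M-1\}$ consists of
\[
\psi_a(t)=c_a\cos\left(\pi a(t-t_0+\tfrac12)/M\right),\qquad0\le a<M,
\]
with $c_a\le\sqrt{2/M}$, extended by zero. The associated transform costs $O(M\log 2M)$ operations.

\begin{lemma}\label{lem_l1}
There is an invertible $N\times N$ matrix $\Psi$ with orthogonal columns, each supported inside or outside $\cJ$, such that products with $\Psi$ and $\Psi^T$ cost $\tO(N)$
and $\M=\cH\Psi$ satisfies \eqref{equiv} with $\chi=\tO(\sqrt\rho)$.
\end{lemma}
\begin{proof}
First let $d=1$. The entry $z_t$ occurs $\mu(t)=\min\{t+1,j,k,N-t\}$ times in $\cH(z)$. Split the index set into $O(\log2N)$ intervals $I$, each inside or outside $\cJ$,
on which $\mu$ is monotone and at most twice its minimum $\mu_I$. Fix one of them, with length $M$ and cosine basis $\psi_a$.
Summing geometric series shows that the Fourier transform of the restriction of $\psi_a$ to any subinterval is bounded by
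\[
E_a(\vartheta):=cM^{-1/2}\sum_\pm\min\left\{M,\ \lfloor\vartheta\pm\pi a/M\rceil^{-1}\right\}
\]
for an absolute constant $c$. The monotone weight $\mu_I/\mu$ on $I$ is a convex combination of indicators of subintervals, so $E_a$ also bounds the transform of $\mu_I\psi_a/\mu$. Moreover,
\[
\int_0^{2\pi}E_a(\vartheta)\,d\vartheta=\tO(M^{-1/2}),\qquad\sup_\vartheta\sum_aE_a(\vartheta)=\tO(M^{1/2}).
\]

The nonzero entries of $\cH(\psi_a)$ lie in a $j'\times k'$ submatrix with $j'k'\le4\rho\mu_I^2$. Indeed, if $2\mu_I\ge\min\{j,k\}$, take the whole matrix.
Otherwise $I$ lies among the first or the last $2\mu_I$ indices, and a corner of order $2\mu_I$ suffices.
On this submatrix, $(e^{-{\rm i}\vartheta(\alpha+\beta)})$ has rank one and nuclear norm $\sqrt{j'k'}$. Fourier inversion therefore gives
\begin{equation}\label{upper}
\|\cH(\psi_a)\|_*=\tO(\sqrt\rho\,\mu_IM^{-1/2}).
\end{equation}

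Conversely, given $z$, let $f=\sum_a{\rm sign}\langle z,\psi_a\rangle\,\psi_a/\mu$. Then $\langle\cH(z),\cH(f)\rangle=\sum_a|\langle z,\psi_a\rangle|$.
Up to a reversal of its columns, $\cH(f)$ is a submatrix of the operator of convolution with $f$. So $\|\cH(f)\|\le\sup|\hat f|=\tO(M^{1/2}/\mu_I)$, and
\begin{equation}\label{lower}
\mu_IM^{-1/2}\sum_a|\langle z,\psi_a\rangle|\le\tO(1)\|\cH(z)\|_*.
\end{equation}
Let the columns of $\Psi$ be the vectors $\psi_a$, over all $I$, each divided by the bound in \eqref{upper}.
The triangle inequality gives the left inequality in \eqref{equiv}, and summing \eqref{lower} over $I$ gives the right one.

For general $d$, use products of the intervals and tensor products of the bases. The Hankel matrix of a tensor product is a Kronecker product, so the bounds \eqref{upper} multiply.
The multiplicities $\mu$ and the majorants $E_a$ also multiply, so the proof of \eqref{lower} is unchanged. There are $\tO(1)$ boxes to sum over.
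\end{proof}

\begin{lemma}\label{lem_sparse}
There are real matrices $U,V$ with orthonormal columns, whose products and transposed products cost $\tO(N)$, with the following property.
Given $z$ and $\eps$, one can compute in $\tO(N)$ operations a real matrix $X$ of size $\tO(N)$ such that $\|X-U\cH(z)V^T\|_*\le\eps\|\cH(z)\|_*$.
\end{lemma}
\begin{proof}
Again start with $d=1$. Let $e_+(x)=\exp(-1/x)$ for $x>0$ and $e_+(x)=0$ otherwise, and put
\[
\varsigma(x)=\frac\pi2\cdot\frac{e_+(x-1)}{e_+(x-1)+e_+(2-x)},\qquad w(x)=\sin(\varsigma(2x))\cos(\varsigma(x)).
\]
The function $w$ is supported in $[\frac12,2]$, and $w(x)^2=\sin^2\varsigma(2x)-\sin^2\varsigma(x)$.
It belongs to the Gevrey class of order $2$ \cite{Rodino93}, that is, $|w^{(l)}|\le c^{l+1}(l!)^2$ for all $l$. Consider the windows
\[
w_{s,s'}(t)=w(2^{-s}(t+1))\,w(2^{-s'}(j-t)),\qquad0\le s,s'\le\lceil\log_2j\rceil.
\]
By telescoping, their squares sum to $1$ on $\{0,\dots,j-1\}$, and they vanish at all other integers.
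The window $w_{s,s'}$ is supported in an interval of $M=2^{\min\{s,s'\}+1}\le4j$ consecutive integers.
Let $Uf$ list the cosine coefficients of $w_{s,s'}f$ on that interval, for all $s,s'$. Then $U$ is an isometry with fast products. Define $V$ in the same way from $k$.

By Leibniz's rule, $|w_{s,s'}^{(l)}|\le c(cl^2/M)^l$ with a new constant $c$. Summing by parts $l$ times gives, after enlarging $c$ again,
\[
|\hat w_{s,s'}(\vartheta)|\le cM\left(\frac{cl^2}{M\lfloor\vartheta\rceil}\right)^l.
\]
Given $\zeta>0$, take $l=O(\log(N/\zeta))$. Then the right side is at most $\zeta$ whenever $\lfloor\vartheta\rceil\ge2cl^2/M$.

Let $N_0$ be the power of two in $[4N,8N)$, and let $\Phi_j$ have entries $e^{{\rm i}\vartheta\alpha}$, with rows $0\le\alpha<j$ and columns $\vartheta\in\frac\pi{N_0}\{0,\dots,2N_0-1\}$.
The entry of $U\Phi_j$ in row $(s,s',a)$ and column $\vartheta$ is a combination of the two numbers $\hat w_{s,s'}(\vartheta\pm\pi a/M)$, with coefficients of modulus at most $1$.
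So in each column, all but $O(l^2)$ entries per window are at most $2\zeta$ in modulus. Since $M$ divides $N_0$, one fast Fourier transform per window gives the remaining entries.
The same holds for $V\Phi_k$. For general $d$, take Kronecker products of all these matrices; each column still has only polylogarithmically many entries to keep.

A fast Fourier transform of the zero-padded array $z$ gives a vector $\xi$ with $\cH(z)=\Phi_j\diag(\xi)\Phi_k^T$ and $\|\xi\|_\infty\le\|z\|\le\|\cH(z)\|_*$. Thus
\[
U\cH(z)V^T=(U\Phi_j)\diag(\xi)(V\Phi_k)^T.
\]
Drop the small entries of the two outer factors, and let $X$ be the real part of the product. It is a sum of $O(N)$ matrices with polylogarithmically many nonzero entries each.
The error in nuclear norm is at most $\zeta(2N)^{O(1)}\|\cH(z)\|_*$, so it suffices to take $\zeta=\eps/(2N)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hankel}]
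Substitute $z=\Psi x$, and run the algorithm of Section~\ref{sec5} with $\M=\cH\Psi$ and some accuracy $\eps'$. The proof of \eqref{optbound} does not depend on how the
subgradients are produced, and we produce them as follows. Let $X$ be given by Lemma~\ref{lem_sparse} with accuracy $\eps'/6$, and let $Y$ be a relative
$(\eps'/6)$-subgradient of the nuclear norm at $X$, from Theorem~\ref{thm_kyfan}(i). Then $\|U^TYV\|\le1$, and
\[
\langle\cH(z),U^TYV\rangle\ge\langle X,Y\rangle-\tfrac{\eps'}6\|\cH(z)\|_*\ge(1-\tfrac{\eps'}2)\|\cH(z)\|_*.
\]
So $\lambda U^TYV$ can serve as $Y^t$. Moreover, $\cH^*(yg^T)$ is the convolution of $y$ and $g$, which costs $\tO(N)$.
One iteration therefore takes $\tO(N/\eps')$ operations, and the whole run takes $\tO(N/\eps'^3)$.

In case (i), the properties of the columns of $\Psi$ show that the loss equals $\frac12\|x-\hat x\|_W^2$ with $W$ diagonal. Corollary~\ref{cor_rel} applies with $\eps'=\eps/(11\chi^2)$, and $\chi^2=\tO(\rho)$.
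In case (ii), apply Theorem~\ref{thm_opt} with $x^0=0$, $R=\chi\nu$, $\Lambda=\lambda$, $W=L\Psi^T\Psi$ and $\eps'=\eps/\chi$.
\end{proof}

\begin{remark}
Theorem~\ref{thm_hankel} remains true when each $z_t$ is a matrix of fixed dimensions, as in \cite{FPST13,Pong13}. After permuting rows and columns, $\cH(z)$ is a block matrix whose blocks are scalar Hankel matrices.
Its nuclear norm lies between the largest and the sum of their nuclear norms. So both lemmas apply block by block, at the price of constant factors.
\end{remark}

\section{Concluding remarks}\label{sec7}

At any fixed relative accuracy, the value and a subgradient of a unitarily invariant norm cost no more than reading the sparse matrix, up to logarithmic factors and one call to the gauge function.
This removes the singular value decomposition from a first-order method for \eqref{prob}, and it makes the proximal subproblem for balanced multilevel Hankel matrices nearly linear in the number of parameters.

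Three limitations remain. First, for general $\M$ the quantity $\Lambda R$ in \eqref{optbound} can be much larger than $v_{\rm opt}$; we obtain relative error only under \eqref{equiv}.
Second, we have not optimized the powers of $1/\eps$, of $\rho$ or of the logarithms, and we have not tested the algorithms numerically.
Third, the analysis assumes exact arithmetic, and the stability of the recursion \eqref{cycle} in finite precision is left open.

\begin{thebibliography}{99}

\bibitem{AK07}
S. Arora and S. Kale.
\newblock A combinatorial, primal-dual approach to semidefinite programs.
\newblock {\em Proc. STOC} (2007).

\bibitem{AV89}
O. Axelsson and P. S. Vassilevski.
\newblock Algebraic multilevel preconditioning methods. I.
\newblock {\em Numer. Math.} 56, pp. 157--177 (1989).

\bibitem{BCR91}
G. Beylkin, R. Coifman and V. Rokhlin.
\newblock Fast wavelet transforms and numerical algorithms I.
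\newblock {\em Comm. Pure Appl. Math.} 44, pp. 141--183 (1991).

\bibitem{Bhatia97}
R. Bhatia.
\newblock {\em Matrix Analysis}.
\newblock Springer (1997).

\bibitem{CDST19}
Y. Carmon, J. C. Duchi, A. Sidford and K. Tian.
\newblock A rank-1 sketch for matrix multiplicative weights.
\newblock {\em Proc. COLT} (2019).

\bibitem{CC14}
Y. Chen and Y. Chi.
\newblock Robust spectral compressed sensing via structured matrix completion.
\newblock {\em IEEE Trans. Inform. Theory} 60, pp. 6576--6601 (2014).

\bibitem{CMM17}
M. B. Cohen, C. Musco and C. Musco.
\newblock Input sparsity time low-rank approximation via ridge leverage score sampling.
\newblock {\em Proc. SODA} (2017).

\bibitem{DMY25}
M. Derezi\'nski, C. Musco and J. Yang.
\newblock Faster linear systems and matrix norm approximation via multi-level sketched preconditioning.
\newblock {\em Proc. SODA} (2025).

\bibitem{DS25}
M. Derezi\'nski and A. Sidford.
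\newblock Approaching optimality for solving dense linear systems with low-rank structure.
\newblock Preprint, arXiv (2025).

\bibitem{FPST13}
M. Fazel, T. K. Pong, D. Sun and P. Tseng.
\newblock Hankel matrix rank minimization with applications to system identification and realization.
\newblock {\em SIAM J. Matrix Anal. Appl.} 34, pp. 946--977 (2013).

\bibitem{FMMS16}
R. Frostig, C. Musco, C. Musco and A. Sidford.
\newblock Principal component projection without principal component analysis.
\newblock {\em Proc. ICML} (2016).

\bibitem{GS22}
Y. Gu and Z. Song.
\newblock A faster small treewidth SDP solver.
\newblock Preprint, arXiv:2211.06033 (2022).

\bibitem{KLMMS14}
M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford.
\newblock Single pass spectral sparsification in dynamic streams.
\newblock {\em Proc. FOCS} (2014).

\bibitem{Lan12}
G. Lan.
\newblock An optimal method for stochastic composite optimization.
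\newblock {\em Math. Program.} 133, pp. 365--397 (2012).

\bibitem{LV09}
Z. Liu and L. Vandenberghe.
\newblock Interior-point method for nuclear norm approximation with application to system identification.
\newblock {\em SIAM J. Matrix Anal. Appl.} 31, pp. 1235--1256 (2009).

\bibitem{MMMW21}
R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff.
\newblock Hutch++: optimal stochastic trace estimation.
\newblock {\em Proc. Symposium on Simplicity in Algorithms} (2021).

\bibitem{MNSUW18}
C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff.
\newblock Spectrum approximation beyond fast matrix multiplication: algorithms and hardness.
\newblock {\em Proc. ITCS} (2018).

\bibitem{NJLS09}
A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro.
\newblock Robust stochastic approximation approach to stochastic programming.
\newblock {\em SIAM J. Optim.} 19, pp. 1574--1609 (2009).

\bibitem{PS91}
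V. Pan and R. Schreiber.
\newblock An improved Newton iteration for the generalized inverse of a matrix, with applications.
\newblock {\em SIAM J. Sci. Stat. Comput.} 12, pp. 1109--1130 (1991).

\bibitem{Peller03}
V. V. Peller.
\newblock {\em Hankel Operators and Their Applications}.
\newblock Springer (2003).

\bibitem{Pong13}
T. K. Pong.
\newblock The proximal-proximal gradient algorithm.
\newblock Preprint, arXiv:1305.4704 (2013).

\bibitem{Rodino93}
L. Rodino.
\newblock {\em Linear Partial Differential Operators in Gevrey Spaces}.
\newblock World Scientific (1993).

\bibitem{SS11}
D. A. Spielman and N. Srivastava.
\newblock Graph sparsification by effective resistances.
\newblock {\em SIAM J. Comput.} 40, pp. 1913--1926 (2011).

\bibitem{ST14}
D. A. Spielman and S.-H. Teng.
\newblock Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems.
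\newblock {\em SIAM J. Matrix Anal. Appl.} 35, pp. 835--885 (2014).

\bibitem{Tropp12}
J. A. Tropp.
\newblock User-friendly tail bounds for sums of random matrices.
\newblock {\em Found. Comput. Math.} 12, pp. 389--434 (2012).

\bibitem{Wain19}
M. J. Wainwright.
\newblock {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
\newblock Cambridge University Press (2019).

\bibitem{WCXY26}
X. Wu, J.-F. Cai, Z. Xu and Z. Yang.
\newblock Superfast spectral compressed sensing with quadratic convergence.
\newblock Preprint, arXiv:2610.21068 (2026).

\end{thebibliography}
\end{document}
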